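# THE TWO PRICES OF CERTIFIED INTERVENTION: LIFETIME-VALID SWITCHING ACROSS LONG I.I.D. REGIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator may require that the probability of *ever* replacing a served pipeline without cause be at most $\alpha$, however the data drift or react. Gates that spend $\alpha$ along the calendar meet this requirement, but they slow down with age. We determine how much slowdown is necessary, for deterministic controllers, finite outcome spaces, and finite libraries in which no pipeline dominates another.

We first prove a characterization. With two pipelines, a controller meets the requirement *iff* one bankroll can finance its switches: the bankroll starts at $\alpha$, is bet up to 1 before each switch, and is then cut back to its all-time low. Larger libraries need several such bankrolls.

We then derive the exact first-order minimax regret over $M$ changes between full-support i.i.d. regimes from a fixed finite family. Each regime lasts between $n$ and $2n$ steps, each change moves the unique best pipeline, and $\log(M/\alpha)=o(n)$. A change costs $g\log n/I+d\log(M/\alpha)$. Here $g$ is the old pipeline's excess loss, $I$ is the divergence between the two regimes, and $d$ is a shortest-path cost through the library. A controller that knows $n$, but neither $M$ nor the regime laws, attains this bound. In this setting lifetime certification is free to first order when $\log(M/\alpha)=o(\log n)$.

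## 1 INTRODUCTION

A deployed predictor is replaced many times in its life. It falls back to a baseline, receives a patch, and later returns to service. Anonymous (2027) proposes a standard of accountability for these decisions: each structural intervention passes a statistical gate, and one error budget $\alpha$ covers the whole deployment. The gate's null says only that the incumbent is no worse than its replacement in conditional mean. Harmless drift and feedback must therefore not trigger it.

That paper identifies the cost of the standard without determining it. Its gates restart in windows and spend a shrinking share of $\alpha$ on each. The delay bound grows with age, and a fixed window eventually loses its power guarantee (Theorem C.1 and Remark C.3 there). Its certification lower bound covers one switch at time zero, up to constants. Its bound on the number of interventions covers two pipelines and leaves general libraries open.

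Classical change detection does not settle the matter, because two information rates compete. Suppose the law changes from $P$ to $Q$ after about $n$ steps. Evidence that *something changed* accrues at rate $I=\mathrm{KL}(Q\|P)$. Evidence that *the incumbent is worse* accrues at rate $J$, the divergence from $Q$ to the nearest null law. When a good model becomes marginally bad, $J$ is far smaller than $I$. Standard arguments place the optimal delay between

$$\max\Big\{\frac{\log(n/\alpha)}{I},\ \frac{\log(1/\alpha)}{J}\Big\}\qquad\text{and}\qquad\frac{\log(n/\alpha)}{J}.$$

**This paper.** For deterministic controllers and full-support laws on a finite outcome space, we show that the first-order answer is

$$\frac{\log n}{I}+\frac{\log(1/\alpha)}{J}.$$

Age is paid for at the fast rate and confidence at the slow rate. The two payments cannot overlap. An adaptive null can wait for a chance run that resembles a change, and only then move to the boundary of the null. The observations that locate a change therefore cannot also certify it.

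For example, let the challenger's win probability in a binary comparison rise from $0.20$ to $0.55$. To leading order, each doubling of age then adds $2.3$ steps of delay, against $138$ under calendar spending.

The contributions form three layers. (i) *Characterization:* lifetime validity is the solvency of a bankroll that is charged only for new lows (Theorem A). (ii) *Law:* we find the exact first-order regret for any number of pipelines, under the regime model of Assumption 2.3 (Theorem 3.1). Attaining it can require a visit to every pipeline after a single change (Theorem 3.2). (iii) *Method:* an explicit controller attains the law and is valid in every environment (Section 4).

### 1.1 Related work

Four strands are closest.

*Change detection with run-length control* (Lorden, 1971; Lai, 1998; Shin et al., 2024; Ram & Ramdas, 2026) permits eventual false alarms. We use Lai's change of measure in Lemma B.2. Our first price has the form of the filtering error found by Khasminskii & Zeitouni (1996).

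*Lifetime false-alarm control* (Saha & Ramdas, 2026; Bhattacharyya & Ramdas, 2026; Liu et al., 2026) has logarithmic age penalties and lower bounds for no-change nulls, under which a harmless change may raise an alarm. Podkopaev & Ramdas (2022) monitor harmful shifts only. We know of no sharp lifetime law for the conditional-mean null.

*Detection followed by diagnosis* (Tartakovsky, 2008; Chen et al., 2024) treats specified competing post-change laws. Two-stage procedures appear there, and the lower bounds take the form of a maximum where ours is a sum.

*Error budgets and betting.* Martingale characterizations are known for single tests (Ramdas et al., 2020) and for run-length control (Ramdas, 2026). Theorem A concerns repeated switches under one budget. Not charging for conservative nulls is an idea of Tian & Ramdas (2021). Lemma B.1 is the classical numeraire argument (Breiman, 1961; Larsson et al., 2025).

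## 2 THE CERTIFIED SWITCHING PROCESS

### 2.1 Protocol

Outcomes $X_1,X_2,\dots$ lie in a finite set $\mathcal X$. Pipeline $a\in\{1,\dots,K\}$ loses $\ell(a,x)\in[0,1]$. Write $D_{ab}=\ell(a,\cdot)-\ell(b,\cdot)$, and write $Pf$ for the mean of $f$ under $P$. We assume throughout that $D_{ab}$ takes both signs whenever $a\ne b$.

A *controller* is a deterministic rule that chooses the served pipeline $A_t$ from $X_1,\dots,X_{t-1}$. It *switches* at time $t$ if $A_{t+1}\neq A_t$. A *tenure* is a maximal run of steps with the same pipeline, called the incumbent. An *environment* gives the conditional law $R_t$ of $X_t$ as an arbitrary function of the history. In particular, it may react to the controller's actions.

**Definition 2.1 (Lifetime validity).** A switch from $a$ to $b$ is *false* if $R_sD_{ab}\le0$ at every step $s$ of the tenure that it ends. A controller has *level $\alpha$* if, in every environment, the probability of ever making a false switch is at most $\alpha$.

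The fallback and recovery gates of Anonymous (2027) meet this requirement, so our lower bound applies to them.

### 2.2 Prices and regimes

A bet $\lambda\ge0$ is *admissible* for $(a,b)$ if $1+\lambda D_{ab}\ge0$ on $\mathcal X$. Define the gap and the evidence rate by

$$g_P(a)=\max_b PD_{ab},\qquad J_P(a,b)=\max_{\lambda\text{ admissible}}P\log(1+\lambda D_{ab}).$$

The rate is positive exactly when $PD_{ab}>0$. It equals $\min\{\mathrm{KL}(P\|R):RD_{ab}\le0\}$ (Honda & Takemura, 2010), a duality that we use only for interpretation.

**Definition 2.2 (Route cost).** Give the edge $a\to b$ the weight $w_P(a,b)=g_P(a)/J_P(a,b)$ if $PD_{ab}>0$, and infinite weight otherwise. The *route cost* $d_P(a)$ is the least total weight of a path from $a$ to a pipeline with gap zero.

The weight is the excess loss paid per unit of log-evidence while $a$ is served and $b$ is being certified.

**Assumption 2.3 (Regimes).** Fix a finite family $\mathcal P$ of full-support laws, each with a unique best pipeline. Let $P_0,\dots,P_M\in\mathcal P$, $M\ge1$, have best pipelines $a_0,\dots,a_M$, with $a_m\ne a_{m-1}$ and $A_1=a_0$. Outcomes are independent, with law $P_m$ on $(\nu_m,\nu_{m+1}]$. Here $\nu_0=0$, and each length $\nu_{m+1}-\nu_m$ lies in $\{n,\dots,2n-1\}$. We let $n\to\infty$. The sequence of laws, $M$, and $\alpha\le1/2$ may vary with $n$, subject to

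$$L:=\log(M/\alpha)=o(n).$$

The *regret* is $\mathbb E\sum_{m=0}^M\sum_{\nu_m<t\le\nu_{m+1}}g_{P_m}(A_t)$. Assumption 2.3 specifies where regret is measured. Validity is still required in every environment.

## 3 THE CHARACTERIZATION, AND THE LAW IT IMPLIES

### 3.1 The design space: one bankroll

A *challenger map* $\phi$ assigns to each pipeline $a$ a different pipeline $\phi(a)$. A *$\phi$-switch* is a switch from some $a$ to $\phi(a)$.

**Theorem A (Bankroll characterization).** *Fix a controller, a challenger map $\phi$, and $\alpha\in(0,1)$. The following are equivalent.*

*(i) In every environment, the probability of some false $\phi$-switch is at most $\alpha$.*

*(ii) There are stakes $\theta_t\ge0$, depending on $X_1,\dots,X_{t-1}$, such that the bankroll defined by $V_0=\alpha$ and*

$$\tilde V_t=V_{t-1}+\theta_tD_{A_t\phi(A_t)}(X_t),\qquad V_t=\begin{cases}\min\{\alpha,\tilde V_1,\dots,\tilde V_t\}&\text{at a switch,}\\ \tilde V_t&\text{otherwise}\end{cases}$$

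*satisfies, on every path, $\tilde V_t\ge0$ at all times and $\tilde V_t\ge1$ at every $\phi$-switch.*

For $K=2$, condition (i) is level $\alpha$. In general the $K-1$ cyclic shifts cover all switches. Level $\alpha$ implies (ii) for each shift, and (ii) at $\alpha/(K-1)$ for each shift implies level $\alpha$.

In words, each switch is bought by betting up to 1, and the winnings are then forfeited. Only new lows reduce the budget permanently. The passage of time costs nothing.

### 3.2 The two-price theorem

Put $g_m=g_{P_m}(a_{m-1})$, $I_m=\mathrm{KL}(P_m\|P_{m-1})$, $d_m=d_{P_m}(a_{m-1})$, and

$$F=\sum_{m=1}^MF_m,\qquad F_m=\frac{g_m}{I_m}\log n+d_m\log\frac M\alpha .$$

**Theorem 3.1 (Two prices).** *Under Assumption 2.3:*

*(a) Every level-$\alpha$ controller has regret at least $(1-o(1))F$, averaged over independent uniform regime lengths. This holds even if it knows $n$, $M$ and $P_0,\dots,P_M$.*

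*(b) The controller of Section 4 uses only $\ell$, $\alpha$ and $n$. It has level $\alpha$, and its regret is at most $(1+o(1))F$ uniformly over the regime lengths.*

*Proof sketch.* For (a), the bankroll cannot fall by much more than $\alpha/M$ in many tenures. Most switches therefore need log-evidence of about $L$. Before a change, bets against the incumbent are unfavorable. For $\log n/I_m$ further steps the controller cannot tell that the change has happened, so its evidence stays small. After that, each edge takes about $L/J$ steps. For (b), the controller spends budget only while a forecast suggests that the incumbent is wrong. The proofs are in Appendices B and C.

### 3.3 Optimal controllers follow routes

The law also shows how the number of interventions is tied to the environment in a general library.

**Theorem 3.2 (Switch counts).**

*(i) In any environment, a level-$\alpha$ controller has the following property with probability at least $1-\alpha$. It makes at most $K$ switches in each time interval on which the set $\{(a,b):R_tD_{ab}>0\}$ is constant.*

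*(ii) Suppose Assumption 2.3 holds and $\liminf L/\log n>0$. Let $e_m$ be the least number of edges in a path attaining $d_m$. Every level-$\alpha$ controller with worst-case regret $(1+o(1))F$ makes at least $(1-o(1))\sum_me_m$ switches in expectation, under independent uniform lengths.*

*(iii) For every $K$ there is an instance with two outcomes in which $e_1=K-1$.*

Thus no bound on switches per change that is independent of $K$ is compatible with optimal regret. A pipeline that is only second best can be worth adopting because it is quicker to certify.

### 3.4 Special cases

**Corollary 3.3.** *Under Assumption 2.3:*

*(i) Without any validity requirement, the minimax regret is $(1+o(1))\sum_mg_m\log n/I_m$. Certification therefore adds $L\sum_md_m+o(F)$, and it is free to first order if $L=o(\log n)$.*

*(ii) Let $K=2$, $M=1$, $I=I_1$ and $J=J_{P_1}(a_0,a_1)$, with $\nu_1$ uniform. For every $\varepsilon>0$, the first switch time $\tau$ of a level-$\alpha$ controller satisfies*

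$$\mathbb P\Big(0<\tau-\nu_1\le(1-\varepsilon)\Big[\frac{\log n}I+\frac{\log(1/\alpha)}J\Big]\Big)\to0 .$$

### 3.5 Failure boundaries

Both statements below take $K=2$ and $M=1$. The first shows that windowed spending pays for age at the slow rate.

**Proposition 3.4 (Calendar spending).** *Cut time into windows of $W$ steps. Let window $j$ carry a nonnegative process that starts at 1 and is a supermartingale whenever $R_tD_{a_0a_1}\le0$ throughout. Suppose the first switch requires the current window's process to reach $1/\alpha_j$, where $(\alpha_j)$ is a fixed nonincreasing sequence with sum at most $\alpha$. If $z=\log(\nu_1/(W\alpha))\to\infty$, then $\mathbb P(0<\tau-\nu_1\le(1-\varepsilon)z/J)\to0$ for every $\varepsilon>0$.*

For fixed $\alpha$ and $W=n^{o(1)}$, this delay is worse than optimal by the factor $I/J$, which can be arbitrarily large.

The second statement shows that the two prices add because the null may react to the past. Write $\mathrm{kl}$ for the Bernoulli divergence.

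**Proposition 3.5 (Independent nulls are easier).** *Let $\mathcal X=\{-1,1\}$, $D_{a_0a_1}(x)=x$, and $P_0(1)=p<\frac12<q=P_1(1)$. Suppose $(L/J)\,\mathrm{kl}(\frac12,p)\ge2\log n$. For each $\varepsilon>0$ and all large $n$, there is a rule whose false-switch probability is at most $\alpha$ in every environment with independent outcomes, and for which $\mathbb P(0<\tau-\nu_1\le(1+\varepsilon)L/J)\to1$.*

When $L$ is also of order $\log n$, Corollary 3.3(ii) rules out this delay for small $\varepsilon$. Independent nulls and conditional-mean nulls thus differ at first order.

## 4 THE CONTROLLER

**Forecast.** Let $k=|\mathcal X|$, $U=\lceil\log^2n\rceil$ and $u=\lceil\sqrt{\log n}\rceil$. Let $\hat P_{t,j}$ be the empirical law of the last $j$ outcomes at time $t$. An *alarm* sounds at time $t\ge U$ if

$$j\,\mathrm{KL}(\hat P_{t,j}\|\hat P_{t,U})\ge h:=\log n+(k+3)\log(U+1)\quad\text{for some }j\le U .$$

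The forecast $Q_{t+1}$ is $\hat P_{t,u}$ if an alarm sounded in $(t-U,t]$, and $\hat P_{t,U}$ otherwise.

**Gate.** The controller keeps a counter $\kappa$ and one account $V^b$ for each pipeline, all initially zero. Let $\delta_j=\alpha/(4j\log^2(j+1))$, so that $\sum_j\delta_j\le\alpha$. Step $t$, with incumbent $a$, is *active* if $t>U$ and $g_{Q_t}(a)>0$. On an inactive step nothing changes. On an active step the controller does the following.

1. Choose the least $b$ with $w_{Q_t}(a,b)+d_{Q_t}(b)\le d_{Q_t}(a)+(\log n)^{-1/12}$, and a bet $\lambda$ attaining $J_{Q_t}(a,b)$.
2. Increase $\kappa$ by one. After observing $X_t$, set $V^b\leftarrow(V^b+\delta_\kappa)(1+\lambda D_{ab}(X_t))$.
3. If $V^b\ge1$, switch to $b$ and set all accounts to zero.

Validity does not depend on the quality of the forecast. Under Assumption 2.3, the counter advances only $O(\log n+L)$ times per regime on average.

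## 5 LIMITATIONS AND CONCLUSION

**Limitations.** (i) Outcomes are finite, feedback is complete and immediate, and controllers are deterministic. (ii) The regret law assumes full-support i.i.d. regimes of comparable length, and the controller uses $n$. (iii) The law is first order. The window sizes were chosen for the proof, and we report no experiments.

**Conclusion.** A lifetime error budget is consumed only by losing bets. Between long regimes, the best certified controller pays once to locate each change and once to certify the cheapest route to the new best pipeline. Only the second payment is due to certification, and it grows with the number of changes rather than with elapsed time.

## A THE CHARACTERIZATION: PROOFS

### A.1 Proof of Theorem A

**(ii) ⇒ (i).** Let $\underline V_t=\min\{\alpha,\tilde V_1,\dots,\tilde V_t\}$. Call a tenure of $a$ *clean* while $R_sD_{a\phi(a)}\le0$ has held at all its steps so far. Define $Z_t=1$ if a false $\phi$-switch has occurred by time $t$. Otherwise let $Z_t=V_t$ if the tenure containing step $t+1$ is clean at time $t$, and $Z_t=\underline V_t$ if it is not.

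Suppose no false $\phi$-switch has occurred before $t$. Whether the tenure is clean through step $t$ is known at time $t-1$. If it is, then $Z_{t-1}=V_{t-1}$ and $Z_t\le\tilde V_t$, whose conditional mean is at most $V_{t-1}$. If it is not, then $Z_t=\underline V_t\le\underline V_{t-1}\le Z_{t-1}$. So $Z$ is a nonnegative supermartingale with $Z_0=\alpha$, which gives (i).

**(i) ⇒ (ii).** For a history $x$, let $v(x)$ be the supremum, over environments continuing $x$, of the probability of a later false $\phi$-switch. In this definition the current tenure counts as clean at $x$. Let $\bar v(x)=1$ if $x$ ends with a $\phi$-switch, and $\bar v(x)=v(x)$ otherwise. Let $D=D_{a\phi(a)}$, where $a$ is the incumbent after $x$. Three facts hold.

1. $v(\varnothing)\le\alpha$, by (i).
2. If $RD\le0$, then $\sum_yR(y)\bar v(xy)\le v(x)$. The environment can play $R$ and then continue nearly optimally.
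3. If $x'$ extends $x$ and ends with a switch, then $v(x')\le v(x)$. The environment can produce the rest of $x'$ deterministically, after which a new tenure begins.

By fact 2 and linear programming duality, some $\theta(x)\ge0$ satisfies

$$\bar v(xy)\le v(x)+\theta(x)D(y)\quad\text{for all }y\in\mathcal X.\tag{1}$$

Use these stakes. We show by induction that $\tilde V_t\ge\bar v(X_{1:t})$ and $V_t\ge v(X_{1:t})$, starting from fact 1. Inequality (1) gives the first claim. It also gives the second when there is no switch. At a switch, $V_t\ge\min_{0\le s\le t}v(X_{1:s})=v(X_{1:t})$ by fact 3. Since $\bar v\ge0$, and $\bar v=1$ at $\phi$-switches, (ii) follows. ∎

### A.2 Most switches need much evidence

**Lemma A.1.** *Fix a controller of level $\alpha\le1/2$ and a number $c>0$. For each tenure, with incumbent $a$, and each $b\ne a$, there is a process $Y^b$ that starts at 1 and evolves as $Y^b_t=Y^b_{t-1}(1+\lambda_tD_{ab}(X_t))$ with predictable admissible bets, such that the following holds. Call a switch to $b$* exceptional *if $Y^b<1/(2c)$ when it occurs. In any environment with $R_t(y)\ge\eta$ for all $t$ and $y$, the expected number of exceptional switches is at most $K\alpha/(\eta c)$.*

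*Proof.* Fix a cyclic shift $\phi$ and its bankroll from Theorem A. A tenure of $a$ starts with the bankroll at its running minimum $v_0\le\alpha$. Put $b=\phi(a)$ and $Y^b_t=(\tilde V_t-v_0+c)/c$. At the first step with $V_{t-1}+\theta_t\min_yD_{ab}(y)<v_0-c$, freeze $Y^b$ before the bet and call the tenure *overdrawn*. Until then $Y^b$ is nonnegative under every outcome, so it has the stated form.

If a tenure that is not overdrawn ends in a switch to $b$, then $Y^b\ge(1-\alpha)/c\ge1/(2c)$. At an overdrawing step, the running minimum falls below $v_0-c$ with conditional probability at least $\eta$. The running minimum stays in $[0,\alpha]$, so such a fall occurs in at most $\alpha/c$ tenures. The expected number of overdrawn tenures is therefore at most $\alpha/(\eta c)$. Sum over the $K-1$ shifts. ∎

## B THE LOWER BOUND

From now on $\Lambda=\log n+L$. Let $\eta$, $g_{\min}$ and $d_{\max}$ be the least outcome probability, the least positive gap and the largest route cost over $\mathcal P$. Constants depend only on $\ell$ and $\mathcal P$, and $o(\cdot)$ terms may also depend on a fixed $\varepsilon\in(0,1)$. Each $F_m$ lies between two positive constant multiples of $\Lambda$.

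### B.1 Two limits on speed

**Lemma B.1.** *Suppose outcomes are i.i.d. $P\in\mathcal P$ after a stopping time $\sigma$, and $0\le Y_t\le Y_{t-1}(1+\lambda_tD_{ab}(X_t))$ with predictable admissible bets. For each $C$ there is $c'>0$ such that, for $z\ge1$, with probability at least $1-2e^{-c'z^{1/3}}$,*

$$Y_{\sigma+j}\le Y_\sigma\exp\big(jJ_P(a,b)+z^{2/3}\big)\quad\text{for all }j\le Cz .$$

*Proof.* Write $D=D_{ab}$. By full support, the optimal bet $\lambda^*$ has $1+\lambda^*D>0$ on $\mathcal X$. First-order optimality gives $P[(1+\lambda D)/(1+\lambda^*D)]\le1$ for every admissible $\lambda$. Hence $Y_{\sigma+j}/W_j$ is a nonnegative supermartingale, where $W_j=\prod_{i\le j}(1+\lambda^*D(X_{\sigma+i}))$. Apply Ville's inequality to it at height $Y_\sigma e^{z^{2/3}/2}$. Apply Hoeffding's maximal inequality to $\log W_j-jJ_P(a,b)$ at height $z^{2/3}/2$. ∎

Draw the regime lengths independently and uniformly. Fix $m\ge1$. Let $\mathbb P_\infty$ be the law under which the process runs as usual up to $\nu_{m-1}$ and regime $m-1$ then lasts forever. Put $s=\lfloor(1-\varepsilon)\log n/I_m\rfloor$.

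**Lemma B.2.** *Let $\mathcal S$ be a random set of times such that the event $t\in\mathcal S$ is determined by $\nu_{m-1}$ and $X_{1:t}$. Then*

$$\mathbb P\big(\mathcal S\text{ meets }(\nu_m,\nu_m+s]\big)\le s\,n^{-\varepsilon^2}\,\mathbb E_\infty|\mathcal S|+o(1).$$

*Proof.* Fix the length of regime $m-1$. Up to time $\nu_m+s$, the likelihood ratio against $\mathbb P_\infty$ is a product of $s$ factors $P_m/P_{m-1}$. By the law of large numbers it is at most $e^{(1+\varepsilon)I_ms}\le n^{1-\varepsilon^2}$, except with probability $o(1)$. Change measure on this event and average over the $n$ lengths. Each time lies in at most $s$ of the $n$ possible intervals. ∎

### B.2 Proof of Theorem 3.1(a)

Let $r_m$ be the expected regret in regime $m$. We may assume $\sum_mr_m\le2F$. Apply Lemma A.1 with $c=B\alpha/M$, where $B=\log n$. The expected number of exceptional switches is $o(M)$. Every other switch has $Y^b\ge e^L/(2B)$.

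**Step 1: the old best pipeline is in place at the change.** For $\gamma\in(0,1)$, let $\mathcal W$ be the set of steps $t\in(\nu_{m-1},\nu_{m-1}+(2-\gamma)n]$ with $A_t\ne a_{m-1}$. Each step in this range belongs to regime $m-1$ with probability at least $\gamma$. The length of that regime is drawn independently of the outcomes, so

$$\mathbb E_\infty|\mathcal W|\le r_{m-1}/(g_{\min}\gamma).\tag{2}$$

Since $A_{\nu_m+1}$ depends only on outcomes up to $\nu_m$,

$$\mathbb P(A_{\nu_m+1}\ne a_{m-1})\le\gamma+\frac1n+\frac{r_{m-1}}{g_{\min}\gamma n}.$$

With $\gamma=\sqrt{\Lambda/n}$, these probabilities sum to $o(M)$.

Call a tenure of $a_{m-1}$ *new* if its first step is after $\nu_{m-1}$. Let $G_m$ be the event that step $\nu_m+1$ lies in a new tenure. It holds if $A_{\nu_m+1}=a_{m-1}$ and either $m=1$ or $A_{\nu_{m-1}+1}=a_{m-2}$. Thus $\sum_m\mathbb P(G_m^c)=o(M)$.

**Step 2: little evidence is gathered in the first $s$ steps.** Under $\mathbb P_\infty$, any switch that ends a new tenure is false. An environment can produce the history preceding that tenure deterministically. So each new tenure ends with conditional probability at most $\alpha\le1/2$. In expectation there are therefore at most two new tenures, and at most one of them ends.

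Within a new tenure each $Y^b$ is a $\mathbb P_\infty$-supermartingale. Let $\rho$ be the first time that one of them exceeds $B$. By Ville's inequality,

$$\mathbb P(\rho\le\nu_m)\le\mathbb P_\infty(\rho<\infty)\le2K/B=o(1).$$

Apply Lemma B.2 to the set consisting of $\rho$ and the ending times of new tenures. Its expected size is at most 2. On $G_m$, except with probability $o(1)$, the tenure of $a_{m-1}$ therefore continues beyond $\sigma=\nu_m+s$, and $Y^b_\sigma\le B$ for every $b$. These $s$ steps cost $g_ms$.

**Step 3: every edge takes time.** Let $C=(d_{\max}+2)/g_{\min}$. For large $n$, the $\lfloor C\Lambda\rfloor$ steps after $\sigma$ lie in regime $m$. On these steps, apply Lemma B.1 with $z=\Lambda$ to every $Y^b$, both in the tenure in progress at $\sigma$ and in the next $K-1$ tenures. All these bounds hold with probability $1-o(1)$.

Call regime $m$ *typical* if these bounds hold, $G_m$ and the conclusion of Step 2 hold, and the regime contains no exceptional switch. The expected number of regimes that are not typical is $o(M)$.

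Consider a typical regime. If $a_m$ is not served in the $\lfloor C\Lambda\rfloor$ steps after $\sigma$, those steps cost at least $(d_{\max}+1)\Lambda$. Otherwise let $b_0=a_{m-1},b_1,\dots,b_e=a_m$ be the successive incumbents until $a_m$ is first served. Let $j_i$ be the number of steps after $\sigma$ in the tenure of $b_i$. For $i<\min(e,K)$ and large $n$,

$$j_iJ_{P_m}(b_i,b_{i+1})\ge L-\log(2B^2)-\Lambda^{2/3}\ge L-2\Lambda^{2/3}.\tag{3}$$

Suppose $L\ge\varepsilon\Lambda$. The right side is then at least $(1-\varepsilon)L>0$. Each of these switches strictly lowers the mean loss, so $e\le K-1$. The steps after $\sigma$ cost at least

$$\sum_{i<e}j_i\,g_{P_m}(b_i)\ge(1-\varepsilon)L\sum_{i<e}w_{P_m}(b_i,b_{i+1})\ge(1-\varepsilon)Ld_m.\tag{4}$$

If instead $L<\varepsilon\Lambda$, then $d_mL\le\varepsilon d_{\max}\Lambda$. In all cases a typical regime costs at least $(1-\varepsilon)F_m-\varepsilon d_{\max}\Lambda-1$. Sum over $m$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

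## C THE UPPER BOUND

### C.1 Validity

Call account $b$ *clean* while $R_sD_{ab}\le0$ has held at every step so far of the current tenure, whose incumbent is $a$. Consider

$$Z_t=\#\{\text{false switches by time }t\}+\sum_{b\text{ clean}}V^b+\sum_{j>\kappa}\delta_j .$$

A deposit does not increase $Z$. Neither does the loss of cleanliness, which is known before $X_t$ is drawn. A bet from a clean account has nonpositive conditional mean gain. A false switch adds 1 to the count and empties a clean account that holds at least 1. Other switches only empty accounts. So $Z$ is a nonnegative supermartingale with $Z_0\le\alpha$, and the expected number of false switches is at most $\alpha$.

### C.2 The forecast

Fix the regime lengths and $\varepsilon\in(0,1)$. Put $\epsilon_n=(\log n)^{-1/6}$ and $s_m=\lceil(1+\varepsilon)\log n/I_m\rceil$. Distances between laws are in the supremum norm.

For $m\ge1$, let $\sigma_m$ be the earlier of $\nu_m+s_m$ and the first alarm after $\nu_m$. Let $\sigma_0=U$. Steps in $(\nu_m,\sigma_m]$, for $m\ge1$, are *stale*. Steps in $(\sigma_m,\nu_{m+1}]$ are *fresh*. A stale step is *good* if $Q_t$ is within $2\epsilon_n$ of $P_{m-1}$. A fresh step is *good* if $Q_t$ is within $2\epsilon_n$ of $P_m$. The other stale and fresh steps are *bad*.

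**Lemma C.1.** *The expected number of bad steps in each regime is $o(1)$, uniformly in $m$ and the lengths.*

*Proof.* Suppose the last $U$ outcomes are i.i.d. Given $\hat P_{t,U}=p$, the last $j$ of them are a sample without replacement. By Hoeffding (1963, Theorem 4), exponential moments of sums over such a sample are at most those under sampling with replacement. The Chernoff bound gives $\mathbb P(\hat P_{t,j}=x\mid\hat P_{t,U}=p)\le e^{-j\mathrm{KL}(x\|p)}$. Summing over $j$ and the empirical laws $x$, an alarm has probability at most

$$p_0=U(U+1)^ke^{-h}\le1/(nU^2).$$

Consider a step $t>\nu_m+2U$ in regime $m$, or any step $t>U$ in regime 0. All outcomes used by its forecast come from the current regime. It is bad with probability at most $Up_0+2ke^{-2U\epsilon_n^2}=o(1/n)$.

It remains to treat the first $2U$ steps of regime $m\ge1$. We exclude two events, each of probability $o(1/U)$.

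- An alarm sounds in $(\nu_m-U,\nu_m+u)$. Fewer than $u$ of the relevant outcomes follow $P_m$, so a change of measure bounds the probability by $2U\eta^{-u}p_0=n^{-1+o(1)}$.
- Some block of at least $u$ consecutive outcomes, inside $(\nu_m-U,\nu_m]$ or inside $(\nu_m,\nu_m+2U]$, has empirical law more than $\epsilon_n$ from its true law. The probability is at most $10kU^2e^{-2u\epsilon_n^2}$.

Outside these events, $\hat P_{t,U}$ is within $\epsilon_n+s_m/U\le2\epsilon_n$ of $P_{m-1}$ for $\nu_m\le t\le\nu_m+s_m$. At $t=\nu_m+s_m$, the alarm statistic with $j=s_m$ equals $s_m(I_m+o(1))\ge h$. So $\sigma_m$ is an alarm time, and $\sigma_m\ge\nu_m+u$.

Stale steps then use the long window and are good. A fresh step uses either the short window or a long window that starts after $\sigma_m$. Both lie inside regime $m$, so it is good too. ∎

We also need stability of the gate's choices. Let $Q$ be within $2\epsilon_n$ of $P\in\mathcal P$. Full support keeps the optimal bets for $P$ and $Q$ away from the largest admissible bet. Hence $J_Q=J_P+O(\epsilon_n)$, and the $Q$-optimal bet earns $J_P-O(\epsilon_n)$ under $P$. Finite edge weights move by $O(\epsilon_n)$. The remaining weights are infinite or tend to infinity.

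The tolerance $(\log n)^{-1/12}$ tends to zero more slowly than $\epsilon_n$. For large $n$, the controller therefore behaves as follows.

- It is inactive on a good fresh step with incumbent $a_m$, and on a good stale step with incumbent $a_{m-1}$.
- On a good fresh step with incumbent $a\ne a_m$, it bets on $b(a)$, the least-indexed first stop on a cheapest $P_m$-route from $a$. The expected log-return is at least $(1-\varepsilon)J_{P_m}(a,b(a))$.

### C.3 Proof of the regret bound in Theorem 3.1(b)

Let $\Gamma$ be twice the largest value of $1+\lambda D_{ab}(x)$ over all pairs, outcomes and admissible bets. Let $T=\nu_{M+1}$. With $\kappa_t$ the counter after step $t$, put $H_t=\log(\Gamma/\delta_{\kappa_t+1})$. This is nondecreasing, and $H_T=O(\Lambda)$ on every path.

In regime $m$, drop the subscript $P_m$. For $\sigma_m\le t\le\nu_{m+1}$, write $a=A_{t+1}$. Set $\Phi_t=0$ if $a=a_m$. Otherwise put $b=b(a)$ and

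$$\Phi_t=H_t\,d(b)+w(a,b)\min\{H_t,\log(\Gamma/V^b)\}.$$

Accounts are below 1 between steps, so $0\le\Phi_t\le H_t\,d(a)$.

Take a good fresh step $t$ with incumbent $a\ne a_m$ and $b=b(a)$. The account moves from $V$ to $V'=(V+\delta_{\kappa_t})(1+\lambda D_{ab}(X_t))\le\Gamma$. Therefore

$$0\le\log(\Gamma/V')\le\min\{H_{t-1},\log(\Gamma/V)\}-\log(1+\lambda D_{ab}(X_t)).$$

Whether or not a switch follows, $\Phi_t\le H_td(b)+w(a,b)\log(\Gamma/V')$. Since $w(a,b)J(a,b)=g(a)$,

$$\mathbb E[\Phi_t-\Phi_{t-1}\mid X_{1:t-1}]\le d_{\max}(H_t-H_{t-1})-(1-\varepsilon)g(A_t).$$

The same inequality is trivial when $A_t=a_m$. Whether a step is good and fresh is known in advance, and a bad fresh step raises $\Phi$ by $O(\Lambda)$. Let $G$ be the expected regret on good fresh steps. Summing, and using Lemma C.1 and $\Phi_{\sigma_0}=0$, we obtain

$$(1-\varepsilon)G\le\sum_{m=1}^M\mathbb E\,\Phi_{\sigma_m}+d_{\max}\mathbb E(H_T-H_0)+o(M\Lambda).\tag{5}$$

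We use (5) twice. First, it gives $G=O(M\Lambda)$. An active step is bad, or stale, or a good fresh step with gap at least $g_{\min}$. Hence $\mathbb E\kappa_T=O(M\Lambda)$. By Jensen's inequality,

$$\mathbb EH_T\le L+O(\log\Lambda),\qquad\mathbb E(H_T-H_0)=O(\log(M\Lambda))=o(M\Lambda).$$

Next, suppose regimes $m-1$ and $m$ contain no bad step, and $a_{m-1}$ is served on some fresh step of regime $m-1$. The controller then stays inactive from that step through $\sigma_m$. So $\Phi_{\sigma_m}\le d_mH_T$, and the stale steps of regime $m$ cost at most $g_ms_m$.

A regime without bad steps whose best pipeline is never served on a fresh step costs at least $g_{\min}(n-U)$ on good fresh steps. The expected number of $m$ for which the supposition fails is therefore $o(M)+O(M\Lambda/n)=o(M)$. For each such $m$, both $\Phi_{\sigma_m}$ and the stale regret are $O(\Lambda)$.

Substitute these bounds into (5) and add the stale and bad steps. The first $U$ steps cost nothing. The total regret is at most

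$$\sum_mg_ms_m+\frac L{1-\varepsilon}\sum_md_m+o(M\Lambda).$$

The controller does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. ∎

## D SWITCH COUNTS, SPECIAL CASES AND FAILURE BOUNDARIES: PROOFS

**Proof of Theorem 3.2.** (i) Suppose no switch is false. Every switch in the interval except the first ends a tenure that lies inside the interval. Each of these moves strictly down a fixed ranking, so there are at most $K-1$ of them.

(ii) Choose $\gamma_0\in(0,1]$ such that, for every law in $\mathcal P$, each finite-cost route that is not cheapest exceeds the cheapest by at least $\gamma_0$. For small $\varepsilon$ and large $n$ we have $L\ge\varepsilon\Lambda$. By Step 3 and (4), every typical regime costs at least $(1-\varepsilon)F_m-1$. It costs a further $(1-\varepsilon)\gamma_0L$ unless the controller completes a cheapest route.

The total regret is $(1+o(1))F$, and $L$ is of order $\Lambda$. So the expected number of regimes without a completed cheapest route is $O(\varepsilon M)+o(M)$. Let $\varepsilon\to0$.

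(iii) Take $\mathcal X=\{0,1\}$. Set $\ell(a,0)=K^{-2a}$ for $a<K$, $\ell(K,0)=0$, and $\ell(a,1)=e^{-(K+1-a)z}$. For $a<b$, as $P(1)\to0$,

$$g_P(a)\to K^{-2a},\qquad J_P(a,b)\to\log\Big(1+\frac{D_{ab}(0)}{|D_{ab}(1)|}\Big).$$

The last expression is $(K+1-b)z+O(1)$ as $z\to\infty$. Taking $z$ large and then $P(1)$ small makes $z\,w_P(a,b)$ arbitrarily close to $K^{-2a}/(K+1-b)$. Edges with $b<a$ are infinite.

In these limiting weights, for $a\le K-2$, the route $a\to a+1\to K$ costs $K^{-2a}\big((K-a)^{-1}+K^{-2}\big)$. Any first edge that skips $a+1$ costs at least $K^{-2a}(K-a-1)^{-1}$, which is strictly more. So the only cheapest route from 1 is $1\to2\to\dots\to K$. Take $P_1=P$, and take $P_0(0)$ so small that pipeline 1 is uniquely best under $P_0$. ∎

**Proof of Corollary 3.3.** (i) For the upper bound, serve $a_0$ for $U$ steps and afterwards serve a best pipeline under $Q_t$. Lemma C.1 bounds the regret by $\sum_mg_ms_m+o(M)$.

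For the lower bound, assume the average regret is $O(M\log n)$. Neither (2) nor Lemma B.2 uses validity. Apply both to $\mathcal W$ with $\gamma=1/\log n$. The probability that a pipeline other than $a_{m-1}$ is served in $(\nu_m,\nu_m+s]$ is at most

$$\gamma+\frac{s+1}n+\frac{s\,n^{-\varepsilon^2}r_{m-1}}{g_{\min}\gamma}+o(1).$$

These bounds sum to $o(M)$, so the regret is at least $(1-\varepsilon-o(1))\sum_mg_m\log n/I_m$.

(ii) On $\{\tau>\nu_1\}$ the event $G_1$ holds automatically, so no assumption on regret is needed. Steps 2 and 3 show that, except with probability $o(1)$, either $\tau\le\nu_1$ or $\tau-\nu_1\ge s+(L-2\Lambda^{2/3})/J$. Apply this with $\varepsilon/2$ in the definition of $s$. ∎

**Proof of Proposition 3.4.** A window that meets $(\nu_1,\infty)$ has index $j\ge\nu_1/W$. Its threshold is $1/\alpha_j\ge j/\alpha\ge e^z$. By the duality used in (1), its process satisfies the hypothesis of Lemma B.1.

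By Markov's inequality, the process running at $\nu_1$ is at most $z$ at that time with probability at least $1-1/z$. Later windows start at 1. Apply Lemma B.1 to the $O(z)$ windows that meet $(\nu_1,\nu_1+z/J]$. With probability tending to one, none exceeds $z\exp((1-\varepsilon)z+z^{2/3})<e^z$ during $(\nu_1,\nu_1+(1-\varepsilon)z/J]$. ∎

**Proof of Proposition 3.5.** Here $J=\mathrm{kl}(q,\frac12)$. Let $j=\lfloor(1+\varepsilon)L/J\rfloor$, and choose $q'\in(\frac12,q)$ with $\mathrm{kl}(q',\frac12)=J/(1+\varepsilon/2)$. For $t\ge j$, let $S_t$ count the ones among the last $j$ outcomes. Let $\rho$ be the first time that $S_t\ge j/2$. The rule switches at the first $t\in[\rho,\rho+j)$ with $S_t\ge q'j$, and at no other time.

*Power.* We have $\mathbb P(\rho\le\nu_1)\le2ne^{-j\,\mathrm{kl}(1/2,p)}\to0$, and $\mathbb P(S_{\nu_1+j}\ge q'j)\to1$. When $\rho>\nu_1$ and $S_{\nu_1+j}\ge q'j$, the switch occurs in $(\nu_1,\nu_1+j]$.

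*Validity.* Let the outcomes be independent, with probabilities $p_t$ of a one. A false switch must precede the first $p_t>\frac12$, so we may assume that all $p_t\le\frac12$.

The ratio $\mathbb P(S_t=i)/\binom ji$ is proportional to the average product of $i$ of the window's odds $p_s/(1-p_s)$. These odds are at most 1, so the ratio is nonincreasing in $i$. Conditionally on $S_t\ge j/2$, the count is therefore stochastically no larger than it is for fair coins. Thus

$$\mathbb P(S_t\ge q'j)\le\beta\,\mathbb P(S_t\ge j/2),\qquad\beta=2e^{-j\,\mathrm{kl}(q',1/2)}.$$

A switch at $t$ requires $S_t\ge q'j$ and $S_{t-j},S_{t-2j},\ldots<j/2$. These counts are independent. So its probability is at most $\beta$ times the probability that $t$ is the first time in its residue class modulo $j$ with $S_t\ge j/2$. Summing over $t$ gives at most $j\beta$, which is below $e^{-L}=\alpha$ for large $n$. ∎
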